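# Nearly Minimax SPSA Estimation of Cluster Centers in a Gaussian Mixture with Unknown Common Covariance under Unknown but Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*— A stream of points is drawn from a mixture of $k$ Gaussians in $\mathbb R^d$ with bounded centers and a bounded, unknown common covariance matrix. Each point is seen only through $M$ squared Mahalanobis distances, measured with bounded disturbances that are arbitrary but independent of the current random perturbation. For fixed $k\ge2$, large $d$, small $\varepsilon$ and $2\le M\le d$, we prove that, up to logarithmic factors,**

$$\varepsilon^{-4k}\min\{d^{k+1}/M,\ d^{2k}/M^{2k-1}\}$$

**points are necessary and sufficient to recover the weighted centers to Wasserstein accuracy $\varepsilon$. The upper bound is attained by an SPSA algorithm that needs no separation and no initial guess. For $M\le\sqrt d$ it runs in polynomial time and nearly linear memory. The lower bound holds for all adaptive algorithms, with no limit on time or memory.**

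***Index Terms*— Clustering, Gaussian mixture model, SPSA, unknown but bounded disturbances, sample complexity, minimax lower bound.**

## I. Introduction

Simultaneous perturbation stochastic approximation (SPSA) has two attractions. The number of measurements per step does not grow with the dimension [2], and the measurement errors need no statistical model [3]. Granichin and Izmakova [4] brought these properties to $k$-means. Boiarov, Granichin and Hou [1] extended the method to Gaussian mixtures with unknown covariances, moving the centers with the help of at most $3k$ disturbed Mahalanobis distances per point.

The convergence theorem of [1] assumes separated clusters and a condition on the trajectory of the estimates itself (inequality (11) there). It gives no sample size, and the covariance update reads the data point directly. So the basic question is open: can the centers be found from the disturbed distances alone, and how many points does this take in high dimension?

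For fully observed points and an unknown common covariance, the answer is known. Wu and Yang [5] obtained the order $\varepsilon^{-4k}$ on the line. Building on [5], [6], Bui [7] recently obtained $d\varepsilon^{-4k}$ in $\mathbb R^d$. For partially observed points, a sharp answer is known for the principal eigenvector, where two adaptive measurements per point replace $d$ by $d^2$ [8].

Mixtures are known to be harder. The statistical query lower bound of [9], together with the simulation of communication by statistical queries [10], gives bounds of the form $d^{\Omega(k)}$ when each point yields few bits. Dudeja and Hsu [11] found the exponent $k+1$ in a tradeoff between samples, passes and memory, for signals that are polynomially small in $d$. A memory bound for signals of constant size appears in [12]. These results do not determine the sample size in our problem, where all past measurements may be stored, and they give no algorithm for it.

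In this paper we determine the sample size for a common covariance, up to logarithmic factors, jointly in $d$, $M$ and $\varepsilon$. With a constant number of measurements per point, the factor $d$ of [7] becomes $d^{k+1}$. There is a phase transition at $M=\sqrt d$, and at $M=d$ the rate for fully observed points is recovered.

Two facts drive the proof. First, polynomials of degree $k+1$ in $x$ and $|x|^2$ detect every nontrivial mixture in the class, although ordinary moments may need degree $2k$. Second, $K$ bits about a point reveal little about a hidden direction, outside a set of directions of measure $e^{-K}$.

Several tools are borrowed. The algorithm uses the Stein identity of non-Gaussian component analysis [13], the noisy power method [14], and a device akin to the partial traces of [15]. The hard mixtures are the quadrature mixtures of [9], [5], [7]. Their analysis uses hypercontractive level inequalities [16], the iterated noncommutative Khintchine inequality [17], [18], and a truncation of the transcript in the spirit of [19].

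Section II states the problem. Section III presents the algorithm and the main theorem. Section IV gives examples and treats unequal covariances. Section V concludes, and the Appendix proves the theorem.

## II. Problem Statement

Write $1..k$ for $\{1,\dots,k\}$. We use $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $P_U$ for the orthogonal projector onto $U$.

The numbers $k\ge2$, $R\ge2\sqrt k$ and $c_v>0$ are fixed and known. Positive constants $c,C$ depend only on them and may change from line to line. The symbol $\Lambda$ denotes a factor of the form $C\log^C(d/\varepsilon)$.

### A. Gaussian mixture model

**As1.** The points $x^1,x^2,\dots$ are independent copies of $x=\vartheta+\xi$, where $\vartheta$ and $\xi$ are independent,

$$\vartheta\sim\mu=\sum_{i=1}^kp_i\delta_{\theta_i},\quad|\theta_i|\le R,\qquad\xi\sim\mathcal N(0,\Gamma),\quad0\preceq\Gamma\preceq I.$$

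Both $\mu$ and $\Gamma$ are unknown. Centers may coincide and weights may vanish. Put

$$\bar\theta=E\vartheta,\qquad B=\operatorname{Cov}\vartheta,\qquad\Sigma=B+\Gamma,\qquad U=\operatorname{span}(\theta_1,\dots,\theta_k).$$

The loss is the Wasserstein distance $W_1(\widehat\mu,\mu)$. If it is at most $\varepsilon$, each center $\theta_i$ lies within $\varepsilon/p_i$ of an estimated center.

We use two known facts, from [6, Lemma 3.1] and [5, Proposition 3], in the dimension-free form of [7, Section 4]. First, for measures with at most $k$ atoms, $W_1$ is at most $C$ times the largest $W_1$ distance between their one-dimensional projections. Second, suppose that two mixtures satisfy As1 and that their moments $E(z^{\rm T}x)^j$ differ by at most $\delta\le1$ for all unit $z$ and $j\in1..2k$. Then

$$W_1(\mu,\mu')\le C\delta^{1/(2k)},\qquad\|B-B'\|\le C\delta^{1/k}.\tag{1}$$

The second bound is stated there for $\Gamma$. It passes to $B$ because $\|\Sigma-\Sigma'\|\le C\delta$.

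### B. Measurements

**As2.** At step $n$ the algorithm does not see $x^n$. It chooses up to $M$ probes $(\theta,G)$ with $|\theta|\le1$ and $I/2\preceq G\preceq2I$, and for the $j$-th probe it receives

$$y^n_j=(x^n-\theta)^{\rm T}G^{-1}(x^n-\theta)+v^n_j.$$

A probe may depend on all earlier answers, including those of the same step.

**As3.** The disturbances satisfy $|v_j^n|\le c_v$. The point $x^n$ is independent of the past. The random numbers drawn by the algorithm at step $n$ are independent of the triple consisting of the past, $x^n$ and $(v_1^n,\dots,v^n_M)$.

Thus the disturbances may be chosen by an adversary who knows the mixture, the past and the current point.

## III. SPSA Clustering

A *form* is a polynomial $Q(x)=x^{\rm T}Ax+b^{\rm T}x+b_0$ with $A$ symmetric, $\|A\|_F\le1$ and $|b|\le1$. It is *tame* if $|EQ(x)|\le R+1$. Under As1, every moment of a tame form is bounded independently of $d$.

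The first lemma shows that one pair of perturbed measurements estimates a whole product of forms without bias.

**Lemma 1.** Let $Q_1,\dots,Q_r$ be forms, $r\le4k$. Two measurements of a point $x$ give a variable $Z$ such that

$$E[Z\mid\text{past},x,v]=\prod_jQ_j(x),\qquad|Z|\le\Big(C+\sum_j|Q_j(x)|\Big)^r.$$

*Proof:* Draw independent fair signs $\Delta_j$ and write $\sum_j\Delta_jQ_j(x)=x^{\rm T}Ax+b^{\rm T}x+b_0$. With $\beta=1/(8k)$, the probes

$$G_\pm^{-1}=I\pm\beta A,\qquad\theta_\pm=\mp\tfrac\beta2G_\pm b$$

satisfy As2. After a known number is added, $(y_+-y_-)/(2\beta)$ equals $\sum_j\Delta_jQ_j(x)+\tilde v$, where $\tilde v=(v_+-v_-)/(2\beta)$. Put

$$Z=\frac{\Delta_1\cdots\Delta_r}{r!}\Big(\sum_j\Delta_jQ_j(x)+\tilde v\Big)^r.$$

Expand the power and average over the signs. A term survives only if it contains each $\Delta_j$ to an odd power. It then contains each exactly once and does not contain $\tilde v$. ■

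For a polynomial $f$, define

$$\mathcal S(f)=E[(x-\bar\theta)f(x)]-\Sigma\,E\nabla f(x).$$

Let $Tf(\theta)=Ef(\theta+\xi)$. Stein's identity $E[\xi f(x)]=\Gamma E\nabla f(x)$ gives

$$\mathcal S(f)=\mathcal S_0(Tf),\qquad\mathcal S_0(F)=E\big[(\vartheta-\bar\theta)F(\vartheta)-B\nabla F(\vartheta)\big].\tag{2}$$

The vector $\mathcal S_0(F)$ lies in $U$ and depends only on the restriction of $F$ to $U$.

A *weight* $w$ is a product of at most $2k-2$ tame forms. With $\tilde x=(1,x)$, define the $d\times(d+1)$ matrix $H_w$ by

$$H_ws=\mathcal S\big(w(x)\,s^{\rm T}\tilde x\big).$$

Its columns lie in $U$. We can multiply by $H_w$ without ever estimating a covariance matrix.

**Lemma 2.** Let $w$ be a weight, $s$ a unit vector and $\sigma\le d^{-1/2}$. From $Cd/(M\sigma^2)$ points one obtains an unbiased estimate of any of $H_ws$, $H_w^{\rm T}s$, $\bar\theta$, with error covariance at most $\sigma^2I$. Moreover, $H_wH_w^{\rm T}\preceq CB$.

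*Proof:* Call a matrix with at most $d+1$ rows and columns *accessible* if its norm is at most $C$ and multiplication by it and by its transpose admits such estimates.

The matrix $\Phi_w=E[w\tilde x\tilde x^{\rm T}]$ is accessible. Its norm is bounded by Hölder's inequality. Split the coordinates into at most $Cd/M$ blocks of size at most $\lfloor M/2\rfloor$, and give each block $C\sigma^{-2}$ points. At each point, apply Lemma 1 to $w\cdot(s^{\rm T}\tilde x)\cdot\tilde x_i$ for every $i$ in the block, with independent signs. For $z$ supported on the block, conditional independence of the resulting $Z_i$ gives

$$E\Big(\sum_iz_iZ_i\Big)^2\le E\big[w^2(s^{\rm T}\tilde x)^2(z^{\rm T}\tilde x)^2\big]+\sum_iz_i^2EZ_i^2\le C|z|^2.$$

Errors at different points are martingale differences, so averaging gives the required estimate. The matrix $E[w]I$ is accessible by Lemma 1, and known matrices of bounded norm are trivially accessible.

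Sums of accessible matrices are accessible. For a product, estimate the action of the right factor, then apply the left factor to the result using fresh points. The intermediate vector has mean squared norm at most $C+(d+1)\sigma^2\le C$. So the final error covariance is at most $C\sigma^2I$, and we rescale $\sigma$.

Now

$$H_w=E[w(x-\bar\theta)\tilde x^{\rm T}]-\Sigma\big(E[\nabla w\,\tilde x^{\rm T}]+E[w]\,(0\ \ I)\big).$$

Here $\bar\theta$ and $\Sigma$ are built from $\Phi_1$. If $w=\prod_jQ_j$, then $E[\nabla w\,\tilde x^{\rm T}]=\sum_j(b_j\ \ 2A_j)\Phi_{w/Q_j}$. Hence $H_w$ is accessible.

Finally, $f=w\,s^{\rm T}\tilde x$ satisfies $Ef^2\le C$ and $|E\nabla f|\le C$. By (2), $|z^{\rm T}H_ws|\le C(z^{\rm T}Bz)^{1/2}$ for all $z$. ■

Next we need a weight for which $H_w$ is large. Take $\tau$ with $|\tau-E|x|^2|\le\sqrt d$. Draw $(a,l)$ uniformly among the pairs of nonnegative integers with $a+l\le k-1$. Draw independent uniform vectors $\Delta_j\in\{\pm1\}^d$, and set

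$$w(x)=\Big(\frac{|x|^2-\tau}{\sqrt d}\Big)^a\prod_{j=1}^l\frac{\Delta_j^{\rm T}x}{\sqrt d}.\tag{3}$$

Each factor costs $d^{-1/2}$ in signal. The point of the next lemma is that $k-1$ factors suffice for every mixture in the class.

**Lemma 3.** (a) With probability at least $c$, the weight (3) satisfies $\|H_w\|\ge c\,d^{-(k-1)/2}\|B\|^k$.

(b) For every unit vector $z$,

$$(z^{\rm T}Bz)^k\le C|P_Uz|^2\max_{0\le l\le2k-2}\|H_{(z^{\rm T}x)^l}\|.$$

*Proof:* (a) Put $\delta=d^{(k-1)/2}\max_{a,l}(E_\Delta\|H_w\|_F^2)^{1/2}$. Use orthonormal coordinates in $U$, and let $x_U=P_Ux$. For a multi-index $\alpha$ define

$$f_{a,\alpha}(x)=(|x|^2-\tau)^ax_U^\alpha,\qquad\phi_{a,\alpha}(\theta)=|\theta|^{2a}\theta^\alpha,\qquad o(a,\alpha)=a+(|\alpha|-1)_+,$$

where $|\alpha|$ is the sum of the entries of $\alpha$.

The matrix $H_w$ is multilinear in the $\Delta_j$. Its mean square is the squared Hilbert–Schmidt norm of this multilinear map, and that norm bounds the values of the map at unit vectors. Therefore

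$$|\mathcal S(f_{a,\alpha})|\le\delta\,d^{(o(a,\alpha)-k+1)/2}\quad\text{when }o(a,\alpha)\le k-1.\tag{4}$$

For $\theta\in U$ and $x=\theta+\xi$ we have

$$|x|^2-\tau=|\theta|^2+2\xi_U^{\rm T}\theta+(|\xi|^2-\tau),\qquad x_U=\theta+\xi_U.$$

The $L^p$ norms of $|\xi_U|$ are $O(1)$, and those of $|\xi|^2-\tau$ are $O(\sqrt d)$. Expanding shows that on $U$ the function $Tf_{a,\alpha}$ equals $\phi_{a,\alpha}$ plus multiples of functions $\phi_{a',\alpha'}$ of lower degree. A term that uses $|\xi|^2-\tau$ exactly $i$ times has coefficient $O(d^{i/2})$ and satisfies $o(a',\alpha')\le o(a,\alpha)-i$. By (2), (4) and induction on the degree,

$$|\mathcal S_0(\phi_{a,\alpha})|\le C\delta\,d^{(o(a,\alpha)-k+1)/2}\le C\delta\quad\text{when }o(a,\alpha)\le k-1.\tag{5}$$

Let $\mathcal LF=E_\mu F-E_{\mathcal N(\bar\theta,B)}F$. Stein's identity for $\mathcal N(\bar\theta,B)$ gives the vector identity

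$$\mathcal L(\theta F)=\mathcal S_0(F)+\bar\theta\,\mathcal LF+B\,\mathcal L(\nabla F).\tag{6}$$

Let $\mathcal F$ be the family of $\phi_{a,\alpha}$ with $a+|\alpha|\le k$. Derivatives of its members are bounded combinations of members of lower degree.

Each nonconstant member is a sum of at most $k$ products of a coordinate with a member that has lower degree and $o\le k-1$. If $\alpha\ne0$, take out one coordinate. If $\alpha=0$, write one factor $|\theta|^2$ as a sum of squares and take one coordinate out of each square. Since $\mathcal L1=0$, induction with (5) and (6) gives $|\mathcal L\phi|\le C\delta$ on $\mathcal F$.

The polynomial $F(\theta)=\prod_{i=1}^k|\theta-\theta_i|^2$ is a bounded combination of members of $\mathcal F$, and $E_\mu F=0$. Let $z$ be a top unit eigenvector of $B$. Then $F\ge\prod_i(z^{\rm T}\theta-z^{\rm T}\theta_i)^2$. By Hermite orthogonality, a monic polynomial of degree $k$ in a Gaussian variable of variance $\|B\|$ has mean square at least $k!\|B\|^k$. Hence $\|B\|^k\le C\delta$.

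For the maximizing pair $(a,l)$, hypercontractivity [16] gives $E_\Delta\|H_w\|_F^4\le C(E_\Delta\|H_w\|_F^2)^2$. The Paley–Zygmund inequality and $\operatorname{rank}H_w\le k$ finish the proof of (a).

(b) We may assume $P_Uz\ne0$. Let $\delta$ be the maximum in the statement, and put $e=P_Uz/|P_Uz|$. Consider the functions $(z^{\rm T}x)^l$ and $(z^{\rm T}x)^le^{\rm T}x$ with $l\le2k-2$. The operator $T$ maps each of them to itself plus a bounded combination of those of lower degree. So $|\mathcal S_0|\le C\delta$ on all of them.

On $U$ we have $z^{\rm T}\theta=|P_Uz|\,e^{\rm T}\theta$, and $\mathcal S_0$ takes values in $U$. Thus

$$|z^{\rm T}\mathcal S_0((z^{\rm T}\theta)^j)|\le C\delta|P_Uz|^2,\qquad0\le j\le2k-1.$$

Multiplying (6) by $z^{\rm T}$ and using induction gives $|\mathcal L(z^{\rm T}\theta)^j|\le C\delta|P_Uz|^2$ for $j\le2k$. Apply this to $\prod_i(z^{\rm T}\theta-z^{\rm T}\theta_i)^2$, as in (a). ■

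The algorithm grows a subspace $V$ until it nearly contains the centers. Let $\Pi=I-P_V$. The vector $\Pi x$ again satisfies As1, and a form in $\Pi x$ is a form in $x$. So Lemmas 1–3 apply to $\Pi x$.

**Algorithm 1** SPSA clustering

**Input:** $k$, $M$, $\varepsilon$. **Output:** $\widehat\mu$.

1. *Initialization:* $V:=\{0\}$ and $h:=c\,\varepsilon^{2k}\max\{d^{-1/2},M/d\}^{k-1}$. Steps 2 and 3 work with $\Pi x$ in place of $x$.
2. *Weight:* If $M\le\sqrt d$, estimate $\tau$ and draw $w$ by (3). Otherwise draw a uniformly random subspace of dimension $\lfloor M/(4k)\rfloor$, and find in it a unit vector $z$ that approximately maximizes $z^{\rm T}Bz$ (Appendix, part 1). Then put $w=(z^{\rm T}x)^l$ with $l$ uniform in $\{0,\dots,2k-2\}$.
3. *Power iteration:* Draw $s_0$ uniformly from $\{\pm d^{-1/2}\}^d$. For $t=0,\dots,\lceil\log_2d\rceil+1$, let $s_{t+1}$ be the normalized estimate of $H_w^{\rm T}s_t$ ($t$ even) or $H_ws_t$ ($t$ odd). Use Lemma 2 with $\sigma=ch/\sqrt{d\log d}$. Then add all $s_t$ with even $t$ to $V$.
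4. *Iteration:* Repeat steps 2 and 3 for $C\log(d/\varepsilon)$ rounds.
5. *Fit:* Add an estimate of $\bar\theta$ to $V$. Estimate the moments of $P_Vx$ up to order $2k$ by Lemma 1, and return the mixing measure of a mixture that fits them.

Define

$$D=\min\Big\{\frac{d^{k+1}}M,\ \frac{d^{2k}}{M^{2k-1}}\Big\}.$$

**Theorem 1:** Let **As1–3** hold. There are $d_0$ and $\varepsilon_0>0$, depending only on $k,R,c_v$, such that the following holds for $d\ge d_0$, $2\le M\le d$ and $0<\varepsilon\le\varepsilon_0$.

(i) Algorithm 1, run with accuracy $c\varepsilon$, uses at most $\Lambda D\varepsilon^{-4k}$ points. For every mixture and all disturbances, it returns $\widehat\mu$ with $W_1(\widehat\mu,\mu)\le\varepsilon$ with probability at least $2/3$.

(ii) Every algorithm with this guarantee needs at least $D\varepsilon^{-4k}/\Lambda$ points. This is so even if the disturbances are known to be independent and uniform on $[-c_v,c_v]$.

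(iii) Fix any $S>0$. For $\varepsilon=\varepsilon_0$, statement (ii) remains true on the mixtures with $p_i\ge c$, $\Gamma\succeq cI$ and all Mahalanobis distances between centers at least $S$. Here $d_0$, $c$ and $\Lambda$ also depend on $S$.

The proof is in the Appendix.

For $M\le\sqrt d$, Algorithm 1 has the computational properties sought in [1]:

- It makes one pass and stores $\Lambda d$ real numbers.
- It spends $\Lambda Md$ arithmetic operations per point. Each probe matrix is a combination of $I$ and $P_V$, and $\dim V\le\Lambda$.
- Its final fit takes $\Lambda(d+\varepsilon^{-C})$ operations.

For $M>\sqrt d$, the search in step 2 takes time exponential in $M$.

## IV. Examples

Table I evaluates $D$ for several measurement budgets.

TABLE I: Dimension factor $D$, up to constants

| Measurements per point | $k=2$ | $k=3$ | general $k$ |
|---|---|---|---|
| constant | $d^3$ | $d^4$ | $d^{k+1}$ |
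| $\sqrt d$ | $d^{5/2}$ | $d^{7/2}$ | $d^{k+1/2}$ |
| $d^{3/4}$ | $d^{7/4}$ | $d^{9/4}$ | $d^{k/2+3/4}$ |
| $d$ | $d$ | $d$ | $d$ |

Up to $M=\sqrt d$, only the total number of measurements matters. Beyond this threshold, the number of points falls like $M^{-(2k-1)}$, so it pays to measure fewer points more thoroughly. The last row agrees with the rate for exact data [7].

The first row includes the budget $M=3k$ of [1]. By statement (iii), no method that relies on these measurements alone can avoid $d^{k+1}/\Lambda$ points, even when the overlap of the clusters is an arbitrarily small constant.

For unequal covariance matrices we obtain the order of the exponent, but not its exact value.

**Corollary 1.** Fix $M\ge2$ and $\varepsilon\le\varepsilon_0$, and let each cluster have its own covariance $0\preceq\Gamma_i\preceq I$. For large $d$, the optimal number of points lies between $d^{k+1}/(M\Lambda)$ and $C_\varepsilon d^{8k-4}$.

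*Proof:* The lower bound follows from Theorem 1. For the upper bound, estimate each monomial of degree at most $4k-2$ by Lemma 1, from $C_\varepsilon d^{4k-2}$ points each. With probability $2/3$, the Frobenius errors of all these moment tensors are below any prescribed constant. Fit a mixture of the class to them.

A univariate mixture of $k$ Gaussians is determined by its first $4k-2$ moments [20]. Zero variances are covered by convolving with $\mathcal N(0,1)$. By compactness, the inverse of the moment map is uniformly continuous. So all one-dimensional projections of $\widehat\mu$ and $\mu$ are close in $W_1$, and the first fact of Section II-A completes the proof. ■

## V. Conclusion

For a fixed number of Gaussian clusters with bounded parameters and a common covariance, disturbed distances suffice to recover the centers without separation or initialization. We have found the required number of points up to logarithmic factors. Within these factors, arbitrary bounded disturbances are no more harmful than independent uniform noise. The exact exponent for unequal covariances remains open, as does the best rate attainable in polynomial time when $M>\sqrt d$.

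## VI. Appendix

*Proof of Theorem 1:* Parts 1–4 prove (i), and parts 5–9 prove (ii) and (iii). In parts 1 and 2, the symbols $x$, $B$ and $U$ refer to the projected mixture, and probabilities are conditional on the earlier rounds.

**(1) If $\|B\|>\varepsilon^2$, step 2 gives $\|H_w\|\ge h$ with probability at least $c$.**

Let $M\le\sqrt d$. Lemma 1 with $r=1$ estimates $E|x|^2/\sqrt d$ with variance at most $C$. So $C$ points give a valid $\tau$ with probability at least $1/2$, and Lemma 3(a) applies.

Let $M>\sqrt d$. Let $W$ be the random subspace, $m=\lfloor M/(4k)\rfloor$ its dimension, and $e$ a top unit eigenvector of $B$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$,

$$|P_We|^2\ge m/(2d),\qquad\|P_UP_W\|_F^2\le Cm/d.\tag{7}$$

At each point, apply Lemma 1 with $r=1$ to each coordinate in $W$, and do so $2k$ times. This gives vectors $X_1,\dots,X_{2k}$ in $W$. Each equals $P_Wx$ plus a vector of bounded coordinates with independent random signs. For unit $z\in W$ and $j\le2k$, the product $\prod_{i\le j}z^{\rm T}X_i$ therefore has mean $E(z^{\rm T}x)^j$ and second moment at most $C$, given the past.

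Put $\delta=(c\varepsilon^2m/d)^k$. Take the median of $Cm$ batch averages, each over $C\delta^{-2}$ points. Given the past, each batch errs by more than $\delta$ with probability at most $1/8$. By Azuma's inequality and a union bound, with probability at least $1/2$ the medians are $\delta$-accurate for all $j\le2k$ and all $z$ in a $1/4$-net of the unit sphere of $W$ of size at most $9^m$. The cost is $Cm\delta^{-2}\le CD\varepsilon^{-4k}$ points.

Fit a univariate mixture in each direction of the net. By (1), this estimates $z^{\rm T}Bz$ within $C\delta^{1/k}$. The maximum of $z^{\rm T}Bz$ on the net is at least half its maximum on the sphere of $W$. By (7), the direction with the largest estimate thus satisfies

$$z^{\rm T}Bz\ge\varepsilon^2m/(8d),\qquad|P_Uz|^2\le Cm/d.$$

Lemma 3(b) now gives the claim.

**(2) If $\|H_w\|\ge h$, then with probability at least $c$ some even iterate satisfies $|H_w^{\rm T}s_t|\ge\|H_w\|/8$.**

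Write $H_t$ for the matrix applied at iteration $t$, and $\eta_t$ for the estimation error. Let $\psi_t$ alternate between the top left and top right singular vectors, so that $\psi_{t+1}^{\rm T}H_t=\|H_w\|\psi_t^{\rm T}$. By the Paley–Zygmund and Chebyshev inequalities, with probability at least $c$ we have, for all $t$,

$$|\psi_0^{\rm T}s_0|\ge\frac1{2\sqrt d},\qquad|\eta_t|\le\frac h{16},\qquad|\psi_{t+1}^{\rm T}\eta_t|\le\frac h{8\sqrt d}.$$

As long as $|H_ts_t|\le\|H_w\|/4$, these bounds give

$$|\psi_{t+1}^{\rm T}s_{t+1}|\ge\frac{3/4}{5/16}\,|\psi_t^{\rm T}s_t|>2|\psi_t^{\rm T}s_t|.$$

Hence $|H_ts_t|>\|H_w\|/4$ for some $t\le\log_2(2\sqrt d)$. For this $t$,

$$|H_{t+1}s_{t+1}|\ge(H_ts_t)^{\rm T}s_{t+1}\ge|H_ts_t|-2|\eta_t|\ge\|H_w\|/8.$$

One of $t$ and $t+1$ is even.

**(3) The number of rounds.**

Return to the original $B$, and put $B'=\Pi B\Pi$ and $\lambda=ch^2$. The potential

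$$\Psi=\log\det(I+B'/\lambda)=\log\det(I+B^{1/2}\Pi B^{1/2}/\lambda)$$

is nonnegative and does not increase as $V$ grows. Since $\operatorname{rank}B\le k$, it starts below $C\log(d/\varepsilon)$.

Suppose that $\|B'\|>\varepsilon^2$ and that the events of parts 1 and 2 occur. Split the good iterate as $s=s'+s''$, where $s'$ is its component in the eigenspaces of $B'$ with eigenvalues at least $\lambda$. By Lemma 2, $|H_w^{\rm T}s''|\le C\sqrt\lambda\le h/16$. Therefore $|s'|\ge1/16$.

The unit vector $z=\Pi s/|\Pi s|$ has at least as large a component in these eigenspaces. By Cramer's rule, adding $s$ to $V$ multiplies the determinant by

$$z^{\rm T}(I+B'/\lambda)^{-1}z\le1-1/512.$$

So while $\|B'\|>\varepsilon^2$, each round lowers $\Psi$ by at least $1/512$ with conditional probability at least $c$. After $C\log(d/\varepsilon)$ rounds, $\|\Pi B\Pi\|\le\varepsilon^2$ with probability at least $0.9$.

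Each power step uses $Cd^2\log d/(Mh^2)\le CD\varepsilon^{-4k}\log d$ points. All rounds together use at most $\Lambda D\varepsilon^{-4k}$ points, and $\dim V\le\Lambda$.

**(4) The fit.**

Lemma 2 gives $\bar\theta$ within $\varepsilon$, with probability $0.95$, from $Cd^2/(M\varepsilon^2)\le CD\varepsilon^{-4k}$ points. Once this estimate is in $V$,

$$E|\Pi\vartheta|^2=\operatorname{tr}(\Pi B\Pi)+|\Pi\bar\theta|^2\le(k+1)\varepsilon^2.$$

There are at most $\Lambda$ monomials of degree at most $2k$ on $V$. By Lemma 1 and Chebyshev's inequality, $\Lambda\varepsilon^{-4k}$ points give all directional moments of $P_Vx$ up to order $2k$ within $(\varepsilon^2/\dim V)^k$, with probability $0.95$. By (1), any mixture of the class that matches these estimates within $C\varepsilon^{2k}$ has $W_1(\widehat\mu,\mu)\le C\varepsilon$. This proves (i).

The fit can be computed as follows. Take an orthonormal basis $(e_i)$ of $V$, and fit univariate mixtures by grid search along all $e_i$ and $(e_i+e_j)/\sqrt2$. By (1), this gives $P_VBP_V$ within $C\varepsilon^2$ in operator norm. Let $V_0$ be spanned by the top $k$ eigenvectors of this estimate and the estimate of $\bar\theta$. Since $\operatorname{rank}B\le k$, we have $E\operatorname{dist}(\vartheta,V_0)^2\le C\varepsilon^2$. A grid search in $V_0$, of dimension at most $k+1$, completes the fit within the stated number of operations.

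**(5) The hard mixtures.**

Let $\gamma=\mathcal N(0,I)$ have density $\varphi$, and let $\mathrm{He}_j=(-1)^j\varphi^{-1}\nabla^j\varphi$ be the Hermite tensors. Norms $\|\cdot\|_p$ refer to $\gamma$. For a tensor $A$ of order $j$ and $p\ge2$, hypercontractivity [16] gives

$$\|\langle\mathrm{He}_j,A\rangle\|_p\le(p-1)^{j/2}\sqrt{j!}\,|A|.\tag{8}$$

Let $\zeta$ follow the $k$-point Gauss–Hermite quadrature law. It is symmetric, has positive weights, satisfies $|\zeta|\le2\sqrt k$, and shares its first $2k-1$ moments with $\mathcal N(0,1)$.

For $|u|<1$, let $\mu_u$ be the law of $\zeta u$, and let $\mathsf P_u=\mu_u*\mathcal N(0,I-uu^{\rm T})$. This mixture satisfies As1. By Mehler's formula,

$$L_u:=\frac{d\mathsf P_u}{d\gamma}=1+\sum_{j\ge2k,\ j\text{ even}}\frac{\kappa_j}{j!}\langle\mathrm{He}_j(x),u^{\otimes j}\rangle,\qquad\kappa_j=E\,\mathrm{He}_j(\zeta).\tag{9}$$

Cramér's bound $|\mathrm{He}_j(t)|\le2\sqrt{j!}\,e^{t^2/4}$ gives $|\kappa_j|\le C\sqrt{j!}$. Direct maximization gives $L_u\le e^{2k}(1-|u|^2)^{-1/2}$.

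Fix $\rho_1<1$; from now on constants may depend on it. Let $0<\rho\le\rho_1$ and $u=\rho g/\sqrt d$. As the prior for $g$ we take $\gamma$ conditioned on

$$\mathcal T=\{g:\ |\,|g|/\sqrt d-1|\le d^{-1/4}\}.$$

For $d\ge d_0$ we have $\gamma(\mathcal T)\ge1/2$, and on $\mathcal T$ we have $\rho/2\le|u|\le\min\{2\rho,(1+\rho_1)/2\}$.

**(6) A level inequality.**

Let $Y=Y(x)$ be a statistic with countably many values, and let $K\ge1$. A cell $\{Y=y\}$ is *large* if its $\gamma$-measure is at least $e^{-K}$, and *small* otherwise. Let $\mathcal H\subset L^2(\gamma)$ be spanned by the indicators of the large cells. Let $\mathcal P$ be the orthogonal projector onto $\mathcal H$, acting entrywise on tensors.

**Lemma 4.** Let $j\ge1$, let $A$ be a tensor of order $j-t$, and let $X$ be the tensor of order $t$ obtained by contracting $\mathrm{He}_j(x)$ with $A$. Then

$$(E_\gamma|\mathcal PX|^2)^{1/2}\le(Cj)^{2j}K^{t/2}|A|.$$

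*Proof:* Put $f=\langle\mathrm{He}_{j-t},A\rangle$, so that $X=(-1)^t\varphi^{-1}\nabla^t(f\varphi)$. By Leibniz's rule, $X$ is a sum of $2^t$ terms. Up to sign and order of indices, each has the form $\mathrm{He}_m\otimes Z$ with $m\le t$ and $Z=\nabla^{t-m}f$. Also $E|Z|^2\le j^jj!\,|A|^2$.

Fix a large cell $y$ and a unit tensor $F$ of order $t$. Let $F(\mathrm{He}_m)$ denote the contraction of $F$ with $\mathrm{He}_m$. By the inequalities of Hölder and Minkowski and by (8),

$$E\big[|F(\mathrm{He}_m)|^2\mid y\big]\le e\,\big\||F(\mathrm{He}_m)|^2\big\|_K\le e(2K)^mm!.$$

Apply the Cauchy–Schwarz inequality and take the supremum over $F$. This gives

$$|E[\mathrm{He}_m\otimes Z\mid y]|^2\le e(2K)^mm!\,E[|Z|^2\mid y].$$

Multiply by the measure of the cell, sum over the large cells, and add the $2^t$ terms. ■

**(7) The information in one point.**

**Lemma 5.** Let $d\ge d_0$, and suppose that the small cells have total $\gamma$-measure at most $\rho^{4k}d^{-2k}$. Then there are a law $\nu$ on the cells and a set $\mathcal B$ with $\gamma(\mathcal B)\le e^{-K}$ such that, for all $g\in\mathcal T\setminus\mathcal B$, the law $\mathsf P_u^Y$ of $Y$ satisfies

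$$\mathrm{KL}(\mathsf P_u^Y\,\|\,\nu)\le\iota:=(C\log d)^C\rho^{4k}\max\Big\{\frac{K^2}{d^{k+1}},\Big(\frac Kd\Big)^{2k}\Big\}.$$

*Proof:* Below, $\varkappa$ denotes a factor $(C\log d)^C$ that does not depend on $j$.

*Expansion.* Truncate (9) at degree $J=\lceil C\log d\rceil$. The remainder has $L^2$ norm at most $\rho^{2k}d^{-k}$. Expanding $g^{\otimes j}$ in Hermite tensors turns the term of degree $j$ into

$$\frac{\rho^j}{d^{j/2}}\sum_{2a+l=j}\frac{\kappa_j}{2^aa!\,l!}X_{a,l},\qquad X_{a,l}(x,g)=\langle\mathrm{He}_j(x),I^{\otimes a}\otimes\mathrm{He}_l(g)\rangle.$$

Only even $l$ occur. Let $L^\circ$ be the sum of the terms with $l=0$ and $2k\le j\le J$. It does not depend on $g$. Since $|I^{\otimes a}|=d^{a/2}$, inequality (8) gives

$$\|L^\circ\|_4\le\varkappa\rho^{2k}d^{-k/2}.\tag{10}$$

*Typical $g$.* Fix $a,l$ with $j=2a+l\le J$. Contracting $\mathcal P\mathrm{He}_j$ with $I^{\otimes a}$ gives an element of $\mathcal H\otimes(\mathbb R^d)^{\otimes l}$, symmetric in its $l$ vector indices. Flatten it into a matrix whose rows carry $\mathcal H$ and $t$ of these indices. By Lemma 4, this matrix has operator norm at most $\varkappa^jd^{a/2}K^{t/2}$. Its rank is at most $d^J$.

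For $0\le r\le l$, contract $m=l-r$ of the indices with $\mathrm{He}_m(g)$. Call the result $G_r(g)$, an operator from $(\mathbb R^d)^{\otimes r}$ to $\mathcal H$. We claim that, for $g\sim\gamma$,

$$E\|G_r(g)\|\le\varkappa^jd^{a/2}K^{(l-r)/2}.\tag{11}$$

For $m=0$ this is the bound just obtained. For $m\ge1$, write $g=m^{-1/2}\sum_ig_i$ with independent $g_i\sim\gamma$. Then

$$\mathrm{He}_m(g)=m^{m/2}E[g_1\otimes\dots\otimes g_m\mid g].$$

By Jensen's inequality, we may replace $\mathrm{He}_m(g)$ by $g_1\otimes\dots\otimes g_m$ at the cost of a factor $m^{m/2}$.

We now use the noncommutative Khintchine inequality [18]. For even $p$, matrices $A_i$, independent standard Gaussian numbers $z_i$ and the Schatten norm $S_p$, it states that

$$\Big(E\Big\|\sum_iz_iA_i\Big\|_{S_p}^p\Big)^{1/p}\le\sqrt p\,\Big(\|(A_1\cdots A_d)\|_{S_p}+\|(A_1^{\rm T}\cdots A_d^{\rm T})\|_{S_p}\Big),$$

where the matrices on the right are placed side by side. Apply it to $g_1,\dots,g_m$ in turn, with $p=2\lceil J\log d\rceil$. Each application moves one index to the columns or to the rows. We end with $2^m$ flattenings, each with $t\le m$. By the rank bound, their $S_p$ norms are at most $e$ times their operator norms. This proves (11).

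*All but exponentially few $g$.* By Markov's inequality and a union bound, there is a set $\mathcal G$ with $\gamma(\mathcal G)\ge1/2$ on which every $\|G_r(g)\|$ is at most $2(J+1)^3$ times the bound (11), for all $a,l,r$. Let $\mathcal B$ consist of the points at distance at least $2\sqrt K$ from $\mathcal G$. Gaussian isoperimetry gives $\gamma(\mathcal B)\le e^{-K}$.

For $g\notin\mathcal B$, write $g=g'+g''$ with $g'\in\mathcal G$ and $|g''|\le2\sqrt K$. The shift formula for Hermite tensors gives

$$\|\mathcal PX_{a,l}(\cdot,g)\|_2\le\sum_{r=0}^l\binom lr\|G_r(g')\|\,|g''|^r\le\varkappa^jd^{a/2}K^{l/2}.$$

Consequently, on $\mathcal T\setminus\mathcal B$,

$$\|\mathcal P(L_u-1-L^\circ)\|_2\le\rho^{2k}d^{-k}+\sum_{j=2k}^J(\varkappa\rho)^jd^{-j/4}\max_{2\le l\le j}\Big(\frac K{\sqrt d}\Big)^{l/2}.\tag{12}$$

If $K>d/(4\varkappa^2)$, the lemma holds with $\nu$ equal to the law of $Y$ under $\gamma$, because $\|L_u-1\|_2^2\le C\rho^{4k}$. So assume $K\le d/(4\varkappa^2)$. The maximum in (12) is attained at $l=2$ if $K\le\sqrt d$, and at $l=j$ otherwise. In both cases the summands decrease geometrically for $d\ge d_0$, and (12) is at most $\sqrt\iota$.

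*The reference law.* Put $q=1+\max\{\mathcal PL^\circ,-1/2\}$, and let $\nu$ have density $q/E_\gamma q$ with respect to the law of $Y$ under $\gamma$. Let $\bar L=E_\gamma[L_u\mid Y]$. We have $|q-1-\mathcal PL^\circ|\le2(\mathcal PL^\circ)^2$, the projector $\mathcal P$ contracts $L^4$, and $\bar L\le C$. Using the bound on the small cells and (10), we get

$$\|\bar L-q\|_2\le\sqrt\iota+C\rho^{2k}d^{-k}+2\|L^\circ\|_4^2\le\varkappa\sqrt\iota.$$

Finally, $\log t\le t-1$ gives

$$\mathrm{KL}(\mathsf P_u^Y\|\nu)\le E_\gamma[(\bar L-q)^2/q]\le2\|\bar L-q\|_2^2.$$

Enlarging the constant in $\iota$ completes the proof. ■

**(8) From measurements to cells.**

Let the disturbances be independent and uniform on $[-c_v,c_v]$. We generate them by dithering [21]. For an exact penalty value $q$, draw a fresh $\omega$ uniformly from $[0,2c_v)$ and return the point of $\omega+2c_v\mathbb Z$ nearest to $q$. The error is uniform and independent of $q$ and of everything drawn before. So the law of the experiment is unchanged.

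Consider an algorithm that uses $N$ points and succeeds with probability at least $2/3$ on every $\mathsf P_u$ with $g\in\mathcal T$. Fix its random numbers and all the $\omega$ so that its success probability under the prior is still at least $2/3$. The answers at step $n$ are then described by $M$ integers. They form a statistic $Y_n(x^n)$, and the function $Y_n$ is determined by the answers at earlier steps.

The ball $|x|^2\le Cd\log(d/\rho)$ has $\gamma$-measure at least $1-\rho^{4k}d^{-2k}/2$. On this ball, each of the integers takes at most $Cd\log(d/\rho)$ values. So at most $(Cd\log(d/\rho))^M$ cells meet the ball, and every $Y_n$ satisfies the hypothesis of Lemma 5 with

$$K=CM\log(d/\rho).$$

Let $\nu_n$ and $\mathcal B_n$ be given by that lemma. They depend only on the earlier answers.

**(9) Adaptive algorithms.**

Assume $\varepsilon\le\rho E|\zeta|/8$. We have

$$W_1(\mu_u,\mu_{u'})\ge E|\zeta|\operatorname{dist}(u,\mathbb Ru').$$

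If one output is $\varepsilon$-accurate for both $u$ and $u'$, the sine of the angle between them is therefore at most $1/2$. Hence a fixed output succeeds on a set of $g$ of prior probability at most $2e^{-cd}$.

Consider three laws of $(g,Y_1,\dots,Y_N)$, each with $g$ drawn from the prior:

- Under $\mathbb P$, the answers come from the true experiment.
- Under $\mathbb Q$, each $Y_n$ is drawn from $\nu_n$, so the answers are independent of $g$.
- Under $\widetilde{\mathbb P}$, each $Y_n$ is drawn from $\nu_n$ if $g\in\mathcal B_n$, and from the true law otherwise.

Let $\mathcal E$ be the event that the algorithm succeeds or that $g\in\mathcal B_n$ for some $n\le N$. The laws $\mathbb P$ and $\widetilde{\mathbb P}$ agree on the complement of $\mathcal E$, so $\widetilde{\mathbb P}(\mathcal E)\ge2/3$. Lemma 5 and the chain rule give $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb Q)\le N\iota$.

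We may assume $N\le D\rho^{-4k}\le e^{K/2}$, since otherwise the bound below already holds. By independence under $\mathbb Q$,

$$\mathbb Q(\mathcal E)\le2Ne^{-K}+2e^{-cd}\le e^{-c\min\{K,d\}}.$$

The data processing inequality gives

$$\widetilde{\mathbb P}(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le N\iota+\log2.$$

So for $d\ge d_0$ we get $N\iota\ge c\min\{K,d\}\ge cM$. Since $\iota\le C\log^C(d/\rho)\,\rho^{4k}M/D$, it follows that

$$N\ge\frac{D\rho^{-4k}}{C\log^C(d/\rho)}.$$

For (ii), take $\varepsilon_0=E|\zeta|/16$, $\rho_1=1/2$ and $\rho=8\varepsilon/E|\zeta|$.

For (iii), take $\varepsilon=\varepsilon_0$ and $\rho=\rho_1\ge1/2$. The weights are the fixed quadrature weights, and $I-uu^{\rm T}\succeq cI$. For distinct quadrature nodes $\zeta_i,\zeta_j$, the Mahalanobis distance between the corresponding centers is $|\zeta_i-\zeta_j|\,|u|/\sqrt{1-|u|^2}$. This exceeds $S$ when $\rho_1$ is close enough to $1$ and $d$ is large. ■
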